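# Sharp Oversampling Thresholds for the Full Regularization of Truncated Lanczos Bidiagonalization under Power-Law Singular Value Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear discrete ill-posed problem, run Lanczos bidiagonalization for $2k-1+s_k$ matrix-vector products, truncate the bidiagonal matrix to rank $k$, and solve the truncated problem. The constant choices $s_k=0,1,2$ give CGME, LSQR and Jia's modified CGME (MCGME). For singular values $\sigma_i\asymp i^{-\alpha}$ with any $\alpha>0$, Gaussian white noise and exact arithmetic, we determine how large the oversampling $s_k$ must be for the best iterate to match the best truncated SVD (TSVD) solution up to a constant factor. There are two thresholds.

First, assume the power-law Picard model, with vanishing noise, comparable numbers of rows and columns, and a dimension much larger than the TSVD transition point. Then a fixed oversampling $s$ suffices if and only if $2\alpha s>1$, and we find the exact order of the loss otherwise. Thus CGME never matches TSVD in this model, LSQR does so exactly for $\alpha>1/2$, and MCGME exactly for $\alpha>1/4$.

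Second, a nondecreasing oversampling with $2\alpha s_1>1$ matches TSVD in mean square, uniformly over all true solutions, noise levels and dimensions, if and only if $\liminf s_k/k>0$. Sufficiency follows from a deterministic bound that needs no spectral gap, no Picard condition and no convergence of Ritz values.

## 1. Introduction and Preliminaries

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, be an ill-conditioned matrix of full column rank. We wish to recover $x_{true}$ from

$$b=Ax_{true}+e. \tag{1.1}$$

The noise $e$ is called Gaussian white noise if $e\sim N(0,\eta^2I)$. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $A$, which may be multiple. Let $u_1,\dots,u_m$ and $v_1,\dots,v_n$ be the left and right singular vectors, and put

$$\lambda_i=\sigma_i^2,\qquad b_i=u_i^Tb,\qquad e_i=u_i^Te,\qquad \xi_i=v_i^Tx_{true},$$

with $\sigma_i=\xi_i=0$ for $i>n$. The truncated SVD (TSVD) solutions and their errors are

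$$x_j^{tsvd}=\sum_{i\le j}\frac{b_i}{\sigma_i}v_i,\qquad \|x_j^{tsvd}-x_{true}\|^2=\sum_{i\le j}\frac{e_i^2}{\lambda_i}+\sum_{i>j}\xi_i^2,\qquad 1\le j\le n. \tag{1.2}$$

For large $A$, the TSVD method is replaced by a Krylov solver that is stopped early. Following Huang and Jia [10, 13], a solver has the *full regularization* if its best iterate is as accurate as the best TSVD solution, and the *partial regularization* otherwise. We take "as accurate" to mean up to a constant factor.

Our main concern is power-law decay,

$$C_0^{-1}i^{-\alpha}\le\sigma_i\le C_0i^{-\alpha},\qquad 1\le i\le n,\quad \alpha>0. \tag{1.3}$$

This includes moderately and mildly ill-posed problems. The customary model for the discrete Picard condition is

$$C_0^{-1}\sigma_i^{\beta}\le|\xi_i|\le C_0\sigma_i^{\beta},\qquad 1\le i\le n,\quad \beta>\frac1{2\alpha}. \tag{1.4}$$

The restriction on $\beta$ keeps $\|x_{true}\|$ bounded as $n$ grows.

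Jia [13, 14] studies the full regularization of LSQR through the convergence of Ritz values in natural order, which requires sufficiently fast decay of the $\sigma_i$. In [15] he compares CGME, LSQR and LSMR, and introduces MCGME as a by-product. That method takes one more bidiagonalization step than CGME and discards the smallest Ritz value. His low rank approximation bounds and experiments suggest that MCGME is comparable to LSQR. It has since been used for general-form regularization [22].

For deterministic noise, conjugate gradient methods were analyzed by Nemirovskii [19] and Hanke [7]. For white noise, Hucker and Reiß [11] prove that a linearly interpolated LSQR path attains the minimax rate over source sets when $\alpha>1/2$. Hucker, Reiß and Stark [12] compare its prediction error with those of gradient flow and ridge regression. The condition $\alpha>1/2$, also imposed in [13, 14, 15], says that the underlying operator is Hilbert–Schmidt. It excludes the two-dimensional Radon transform, for which $\alpha=1/4$.

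Applying the TSVD to the projected problem goes back to O'Leary and Simmons [20] and Björck [2]; see also [4, 8, 16]. Discarding a fixed fraction of the Ritz values has been used in practice [21], and it resembles oversampling in the randomized SVD [6]. There are cost guarantees for approximating a TSVD solution [1] or a best low rank approximation [17] by matrix-vector products. They involve the ratio of $\sigma_1$ to the truncation level, or logarithms of spectral gaps and of the dimension.

The construction of MCGME suggests the following question: *how many Ritz values must be discarded to obtain the full regularization?* We regard CGME, LSQR and MCGME as the members $s=0,1,2$ of one family, in which the rank $k$ iterate uses $2k-1+s$ matrix-vector products. We also allow $s=s_k$ to grow with $k$. Our results are as follows.

1. Assume (1.3), (1.4), $m\le C_0n$ and Gaussian white noise. Let $\eta\to0$, with $n$ much larger than the TSVD transition point. Then a fixed $s$ gives the full regularization if and only if $2\alpha s>1$. For $2\alpha s\le1$ we determine the exact order of the best error (Theorem 4.2).

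2. If $s_k$ is nondecreasing and grows at least linearly, then a deterministic comparison with every TSVD solution holds for all $A$, $x_{true}$ and $e$ (Theorem 5.3). Under (1.3), with $2\alpha s_1>1$ and white noise, it gives
$$\mathbb E\min_{k\ge0}\|x_k-x_{true}\|^2\le C\min_{1\le j\le n}\mathbb E\|x_j^{tsvd}-x_{true}\|^2, \tag{1.5}$$
where $C$ is independent of $m$, $n$, $x_{true}$ and $\eta$. The same holds for severely ill-posed problems (Corollary 5.4).

3. If $s_k$ is nondecreasing and $\liminf s_k/k=0$, then (1.5) fails for every $\alpha>0$ and every $C$ (Theorem 6.1).

Two of the rates in item 1 are familiar. The upper bound for $s=0$ is the deterministic rate of [7]. The bound for $s=1$ and $\alpha>1/2$ corresponds to the rate of [11], here without interpolation. To our knowledge, the threshold for general $s$, the matching lower bounds and the characterization in items 2 and 3 are new.

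Section 2 defines the solvers, and Section 3 relates them to Gauss quadrature. Sections 4, 5 and 6 prove the three results in turn, and Section 7 concludes.

We assume exact arithmetic and exclude the trivial case $A^Tb=0$. All norms are 2-norms, and $0^0=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constant factors.

## 2. The truncated Lanczos bidiagonalization algorithms

Lanczos bidiagonalization starts from $\beta_1\tilde u_1=b$ and $\tilde v_0=0$. It generates orthonormal vectors by

$$\alpha_j\tilde v_j=A^T\tilde u_j-\beta_j\tilde v_{j-1},\qquad \beta_{j+1}\tilde u_{j+1}=A\tilde v_j-\alpha_j\tilde u_j .$$

Each entry of the list $\alpha_1,\beta_2,\alpha_2,\beta_3,\dots$ costs one product with $A^T$ or $A$. Let $B^{(h)}$ be the lower bidiagonal matrix formed by the first $h$ entries; it is empty for $h\le0$. We call $h$ the *stage*. Its *parity* $\epsilon$ is $0$ for odd $h$ and $1$ for even $h$.

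The process ends when an entry vanishes. If $h_*$ is the number of nonzero entries, we call the stages $h\ge h_*$ *complete* and set $B^{(h)}=B^{(h_*)}$ for them.

Let $N$ be the number of columns of $B^{(h)}$, and let $\tilde V_N=(\tilde v_1,\dots,\tilde v_N)$. At an incomplete stage, $h=2N-1+\epsilon$ and $B^{(h)}$ has size $(N+\epsilon)\times N$.

**Algorithm 1.** Choose a *schedule*, that is, integers $0\le s_1\le s_2\le\cdots$. Put $s_0=s_1$, $h_k=2k-1+s_k$ and $x_0=0$. For $k=1,2,\dots$:

1. Continue the bidiagonalization to stage $h_k$.
2. Form the best approximation $[B^{(h_k)}]_k$ of rank at most $k$ by truncating the SVD of $B^{(h_k)}$.
3. Set $x_k=\beta_1\tilde V_N[B^{(h_k)}]_k^{\dagger}(1,0,\dots,0)^T$.

Step 2 discards $\lfloor s_k/2\rfloor$ singular values at an incomplete stage, and at most that many at a complete one. The constant schedules $s=0,1,2$ give CGME, LSQR and MCGME as defined in [15]. For every schedule, $k$ is the only regularization parameter.

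## 3. Some results on Gauss quadrature

Define the measures

$$\mu=\sum_{i=1}^m b_i^2\,\delta_{\lambda_i},\qquad d\mu_\epsilon=\lambda^\epsilon d\mu .$$

Fix a stage $h$. The *nodes* $t_1>\dots>t_N>0$ are the squared singular values of $B^{(h)}$. Let $\sqrt{w_j}$ be $\beta_1$ times the first entry of the $j$th left singular vector, taken positive. Let $z_j$ be $\tilde V_N$ times the $j$th right singular vector. The $z_j$ are orthonormal.

We recall some standard facts [5]. At an incomplete stage, the Jacobi matrix of order $N$ of $\mu_\epsilon$ is $B^{(h)}B^{(h)T}$ if $\epsilon=0$, and $B^{(h)T}B^{(h)}$ if $\epsilon=1$. Hence the $t_j$ and $w_jt_j^\epsilon$ form the $N$-point Gauss rule for $\mu_\epsilon$, and

$$\sum_jw_jt_j^\epsilon P(t_j)=\int P\,d\mu_\epsilon\quad(\deg P\le2N-1),\qquad \sum_jw_jt_j^\epsilon P(t_j)^2\le\int P^2d\mu_\epsilon\quad(\deg P\le N). \tag{3.1}$$

The $(N+1)$-point rule also exists, and its positive nodes are the nodes of stage $h+2$.

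At a complete stage, the $t_j$ are the positive atoms of $\mu$ and the $w_j$ are their masses. The equality in (3.1) then holds for every function, with the integral taken over $(0,\infty)$.

For a function $f$ on $(0,\infty)$, define the filtered solution and its projected counterpart by

$$X(f)=\sum_{i=1}^nf(\lambda_i)\frac{b_i}{\sigma_i}v_i,\qquad \hat X(f)=\sum_{j=1}^Nf(t_j)\sqrt{\frac{w_j}{t_j}}\,z_j .$$

Then

$$\|X(f)\|^2=\int_{\lambda>0}\frac{f^2}{\lambda}\,d\mu,\qquad \|\hat X(f)\|^2=\sum_j\frac{w_jf(t_j)^2}{t_j}. \tag{3.2}$$

With $B=B^{(h)}$, the Lanczos relations give $g(A^TA)A^Tb=\beta_1\tilde V_Ng(B^TB)B^T(1,0,\dots,0)^T$ for $\deg g\le N-1$. Therefore

$$X(f)=\hat X(f)\quad\text{for every polynomial $f$ with $\deg f\le N$ and $f(0)=0$.} \tag{3.3}$$

Let $\chi_\tau$ be the indicator function of $(\tau,\infty)$. Then $X(\chi_\tau)$ is a TSVD solution, or zero.

At stage $h_k$ we have $x_k=\sum_{j\le k}\sqrt{w_j/t_j}\,z_j$. We call the nodes with $j\le k$ *retained* and the others *discarded*. Let $f$ be the polynomial of degree at most $N$ that equals $1$ at the retained nodes and vanishes at $0$ and at the discarded nodes. By (3.3),

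$$x_k=X(f),\qquad 1-f(\lambda)=T(\lambda)\prod_{j\le k}\Big(1-\frac\lambda{t_j}\Big),\qquad T(0)=1,\quad \deg T\le\lfloor s_k/2\rfloor. \tag{3.4}$$

Let $\mathcal N_\tau(h)$ be the number of nodes of stage $h$ that exceed $\tau$. By interlacing, $\mathcal N_\tau(h)$ is nondecreasing in $h$, and

$$\mathcal N_\tau(h+2)\le\mathcal N_\tau(h)+1,\qquad \mathcal N_\tau(h)\le\#\{i:\lambda_i>\tau\}. \tag{3.5}$$

The first lemma shows that the iterates never skip a truncation level. For this reason we need no interpolation between iterates.

**Lemma 3.1.** *For every schedule and every $\tau>0$, there is an index $0\le k\le\#\{i:\lambda_i>\tau\}$ with $\mathcal N_\tau(h_k)=\mathcal N_\tau(h_k+2)=k$. For this index, $x_k=\hat X(\chi_\tau)$ at stage $h_k$.*

*Proof.* Let $k\ge0$ be minimal with $\mathcal N_\tau(h_{k+1})\le k$. By (3.5), it exists and satisfies the stated bound. Minimality and $h_{k+1}\ge h_k+2$ give

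$$k\le\mathcal N_\tau(h_k)\le\mathcal N_\tau(h_k+2)\le\mathcal N_\tau(h_{k+1})\le k.\qquad\square$$

The second lemma is a variant of Nemirovskii's use of orthogonality [7, 19].

**Lemma 3.2.** *Suppose that a polynomial $P$ of degree at most $L-1$ vanishes at all nodes greater than $\tau$ of the $L$-point Gauss rule for $\mu_\epsilon$. Then*

$$\int P^2d\mu_\epsilon\le4\int_{\lambda\le4\tau/3}P^2d\mu_\epsilon .$$

*Proof.* The rule is exact for $(\lambda-\tau)P^2$, and this polynomial is nonpositive at every node. Hence $\int\lambda P^2d\mu_\epsilon\le\tau\int P^2d\mu_\epsilon$. It follows that the set $\{\lambda>4\tau/3\}$ carries at most $3/4$ of $\int P^2d\mu_\epsilon$. $\square$

## 4. The regularization with fixed oversampling

We first compare the projected and the exact truncated solutions. Each additional matrix-vector product gains one power of $\lambda/\tau$ at the lower end of the spectrum. The proof reduces the problem to shifted linear systems, as is common for Lanczos approximations of matrix functions [3].

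**Theorem 4.1.** *Let $h$ be a stage of parity $\epsilon$. Let $d\ge0$ and $M\ge1$ be integers, and let $s=2d+\epsilon$ and $\tau>0$. If the stage is complete or $\mathcal N_\tau(h+2)\le N-d$, then*

$$\|\hat X(\chi_\tau)-X(\chi_\tau)\|^2\le\frac C\tau\int\min\Big\{\Big(\frac\lambda\tau\Big)^s,\Big(\frac\tau\lambda\Big)^M\Big\}\,d\mu, \tag{4.1}$$

*where $C$ depends only on $s$ and $M$.*

*Proof.* At a complete stage the left-hand side is zero. Assume that the stage is incomplete, and scale $A$ so that $\tau=1$. Let $\pi(\lambda)=\prod_j(\lambda-t_j)$. For $z\ge1$ put

$$r_z=\frac{\pi(\lambda)}{\pi(-z)},\qquad g_z=\frac{1-r_z}{\lambda+z},\qquad E_z=\int\frac{r_z^2}{\lambda+z}\,d\mu_\epsilon .$$

The polynomial $g_z$ has degree at most $N-1$ and interpolates $1/(\lambda+z)$ at the nodes.

If $\deg r\le N$ and $r(-z)=1$, then $(r-r_z)/(\lambda+z)$ is a polynomial of degree at most $N-1$. It is therefore $\mu_\epsilon$-orthogonal to $r_z$, which gives $E_z\le\int r^2(\lambda+z)^{-1}d\mu_\epsilon$. The same orthogonality with $r=1$, together with (3.1) for $g_z$, gives

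$$\int\frac{d\mu_\epsilon}{\lambda+z}-\sum_j\frac{w_jt_j^\epsilon}{t_j+z}=\int\frac{r_z}{\lambda+z}\,d\mu_\epsilon=E_z. \tag{4.2}$$

Let $q=\prod(1-\lambda/t)$, where $t$ runs over the nodes greater than $1$ of the $(N+1)$-point rule. Then $\deg q\le N-d$, $q(-z)\ge1$, and $|q|\le1$ on $[0,2]$. Take $r=\lambda^dq(\lambda)/((-z)^dq(-z))$. Lemma 3.2 yields

$$E_z\le\int\lambda^{2d}q^2d\mu_\epsilon\le4\int_{\lambda\le4/3}\lambda^sd\mu=:E. \tag{4.3}$$

Now let $D(\lambda)=\prod_{z=1}^{s+M}(\lambda+z)$, and let $D_0$ be the sum of its terms of degree at most $d$. Put $f=1-D_0/D$. There are partial fraction expansions

$$\frac f\lambda=\sum_{z=1}^{s+M}\frac{c_z}{\lambda+z},\qquad \frac{\lambda^{2d}}{D}=\sum_{z=1}^{s+M}\frac{c'_z}{\lambda+z},$$

whose coefficients depend only on $s$ and $M$.

The polynomial $\lambda\sum_zc_zg_z$ agrees with $f$ at the nodes and satisfies the conditions of (3.3). Since $\lambda/(\lambda+z)^2\le\lambda^\epsilon/(\lambda+z)$, we obtain

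$$\|X(f)-\hat X(f)\|^2=\int\lambda\Big(\sum_z\frac{c_zr_z}{\lambda+z}\Big)^2d\mu\le CE. \tag{4.4}$$

We have $|f|\le C\lambda^{d+1}$ on $[0,1]$, and $|1-f|\le C\lambda^d/D$ on $(1,\infty)$. Hence $(f-\chi_1)^2/\lambda\le C\lambda^s/D$ for all $\lambda>0$. By (3.2), (4.2) and (4.3),

$$\|X(f-\chi_1)\|^2+\|\hat X(f-\chi_1)\|^2\le C\int\frac{\lambda^s}{D}\,d\mu+CE .$$

Finally, $\lambda^s/D\le\min\{\lambda^s,\lambda^{-M}\}$, and $E$ is at most a constant times the integral in (4.1). Together with (4.4), this proves the theorem. $\square$

Under (1.3) and (1.4), the transition point of the TSVD method has the order of

$$k_0=\lceil\eta^{-1/(\alpha(1+\beta))}\rceil .$$

Put

$$\nu=\beta-\frac1{2\alpha}>0,\qquad L_s=\begin{cases}1,&2\alpha s>1,\\ \log(n/k_0),&2\alpha s=1,\\ (n/k_0)^{1-2\alpha s},&2\alpha s<1.\end{cases}$$

**Theorem 4.2.** *Fix $\alpha$, $\beta$, $C_0$ and a constant schedule $s_k=s\ge0$. Consider a sequence of problems with Gaussian white noise that satisfy (1.3), (1.4) and $m\le C_0n$, and for which $\eta\to0$ and $n/k_0\to\infty$. With probability tending to one,*

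$$\min_j\|x_j^{tsvd}-x_{true}\|^2\asymp k_0^{1-2\alpha\beta}, \tag{4.5}$$

$$\min_{k\ge0}\|x_k-x_{true}\|^2\lesssim k_0^{1-2\alpha\beta}\qquad\text{if }2\alpha s>1, \tag{4.6}$$

$$\min_{k\ge0}\|x_k-x_{true}\|^2\asymp\min\big\{1,\ k_0^{1-2\alpha\beta}L_s^{\nu/(\nu+s+1)}\big\}\qquad\text{if }2\alpha s\le1. \tag{4.7}$$

*The implied constants depend only on $\alpha$, $\beta$, $C_0$ and $s$. In particular, the ratio of the best error to the best TSVD error is bounded in probability if $2\alpha s>1$, and tends to infinity in probability otherwise.*

*Proof.* Write $s=2d+\epsilon$. All estimates below are meant for sufficiently late members of the sequence. Put

$$\tau_0=k_0^{-2\alpha},\qquad \tau_*=\tau_0L_s^{1/(\nu+s+1)},\qquad Z=\eta^2\sum_{k_0<i\le m}\lambda_i^s .$$

Then $\tau_*\ge\tau_0$, and

$$\tau_0^\nu=k_0^{1-2\alpha\beta},\qquad \eta^2k_0\asymp\tau_0^{\nu+1},\qquad Z\asymp\tau_*^{\nu+s+1}. \tag{4.8}$$

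*Step 1: the noise event.* For $l\ge0$ with $n\Gamma^{-l}\ge1$, define the *block*

$$I_l=\{i:\ n\Gamma^{-l}/2<i\le n\Gamma^{-l}\}.$$

Its size is $\asymp n\Gamma^{-l}$. By (1.3), we can fix $\Gamma\ge4$ so that the $\lambda_i$ of different blocks differ by a factor of at least $4$.

Say that $\zeta\in\mathbb C$ *meets* a block $I$ if $\lambda_i/2<|\zeta|<2\lambda_i$ for some $i\in I$. A number meets at most one block. If $\zeta$ does not meet $I$, then

$$|\lambda_i-\zeta|\ge\tfrac12\max\{\lambda_i,|\zeta|\},\qquad i\in I. \tag{4.9}$$

With probability tending to one,

$$\sum_{i\le j}e_i^2\le2\eta^2j\quad(k_0\le j\le m),\qquad \sum_{k_0<i\le2k_0}e_i^2\ge\frac{\eta^2k_0}2,\qquad \sum_{i\in I}b_i^2\ge\frac{\eta^2|I|}2, \tag{4.10}$$

where the last inequality is for all blocks $I\subset(k_0,n]$. The first two statements follow from the strong law of large numbers. For the third, a noncentral chi-square variable stochastically dominates a central one. Chebyshev's inequality then bounds the failure probability by $\sum_I8/|I|\lesssim1/k_0$. From now on we assume (4.10), and the argument is deterministic.

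*Step 2: the upper bounds.* Let $\tau\ge\tau_0$. By (1.3) and (1.4),

$$\sum_{\lambda_i\le\tau}\xi_i^2\lesssim\tau^\nu,\qquad \#\{i:\lambda_i>\tau\}\lesssim\tau^{-1/(2\alpha)}.$$

Hence

$$\|X(\chi_\tau)-x_{true}\|^2\lesssim\tau^\nu+\eta^2k_0/\tau\lesssim\tau^\nu. \tag{4.11}$$

Taking $\tau=\tau_0$ gives the upper bound in (4.5). For the lower bound in (4.5), use the second sum in (1.2) when $j\le2k_0$. When $j>2k_0$, use the first sum and (4.10).

Fix an integer $M\ge1+\beta$, and use $b_i^2\le2\lambda_i\xi_i^2+2e_i^2$ on the right-hand side of (4.1). Up to a constant, the signal contributes at most

$$\sum_{\lambda_i\le\tau}\xi_i^2+\tau^{M-1}\sum_{\lambda_i>\tau}\lambda_i^{1+\beta-M}\lesssim\tau^\nu .$$

By summation by parts and (4.10), the noise contributes at most a constant times

$$\frac1\tau\sum_ie_i^2\min\{1,(\lambda_i/\tau)^s\}\le\frac{2\eta^2k_0}\tau+\frac{2Z}{\tau^{s+1}} .$$

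Combining these bounds with (4.8) and (4.11) gives

$$\|\hat X(\chi_\tau)-x_{true}\|^2\lesssim\tau^\nu\quad\text{if $\tau\ge\tau_*$ and the hypothesis of Theorem 4.1 holds.} \tag{4.12}$$

Lemma 3.1 with $\tau=\tau_*$ provides an iterate to which (4.12) applies, because $N=k+d$ at an incomplete stage. Also $\|x_0-x_{true}\|\lesssim1$. This proves (4.6) and the upper bound in (4.7).

It remains to bound the error of every iterate from below when $2\alpha s\le1$. In this case $\tau_*/\tau_0\to\infty$. Put $R=H/\tau_*$, where the constant $H\ge1$ is chosen in Step 3. Fix an iterate $x_k$ and its stage. If the stage is complete and $k>N$, we write $k$ for $N$. Let $\rho_j=\sum_{i\le j}1/t_i$.

*Step 3: if $\rho_k>R$, then the noise has been amplified.* Let $\ell\le k$ be minimal with $\rho_\ell>R$. Let $\omega$ be the monic polynomial of degree $d$ whose zeros are the discarded nodes. If there are fewer than $d$ discarded nodes, place the remaining zeros at $0$. Put

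$$P(\lambda)=\omega(\lambda)\prod_{j<\ell}\Big(1-\frac\lambda{t_j}\Big).$$

At an incomplete stage, $\deg P\le N-1$.

For $i>k_0$ we have $\lambda_i\lesssim\tau_0$, so $\lambda_i\le1/(2R)$. At such a point the product is at least $1-\rho_{\ell-1}\lambda_i\ge1/2$. By (4.9), $|\omega(\lambda_i)|\ge(\lambda_i/2)^d$ on all blocks except at most $d$. Therefore (4.10) gives

$$\int_{\lambda>0}P^2d\mu_\epsilon\gtrsim\eta^2{\sum_l}'(n\Gamma^{-l})^{1-2\alpha s}\gtrsim Z. \tag{4.13}$$

Here the sum runs over all but at most $d$ of the blocks in $(k_0,n]$. If $2\alpha s<1$, it contains a term with $l\le d$. If $2\alpha s=1$, it has $\gtrsim\log(n/k_0)$ terms. This justifies the last inequality.

The polynomial $P$ vanishes at all nodes except $t_\ell,\dots,t_k$. At each of these, $0<\omega(t_j)\le t_j^d$ and

$$0\le\prod_{i<\ell}\Big(1-\frac{t_j}{t_i}\Big)\le\exp(-t_j\rho_{\ell-1})\le\exp(1-Rt_j).$$

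Apply (3.1) to $P^2$, and use $t^{s+1}\exp(-Rt)\lesssim R^{-s-1}$ and $R\ge1/\tau_*$. Then (4.13) gives

$$Z\lesssim\sum_{j\le k}w_jt_j^s\exp(-2Rt_j)\lesssim R^{-s-1}S,\qquad S:=\sum_{j\le k}\frac{w_j}{t_j}\exp(-t_j/\tau_*).$$

By (4.8), $S\ge cH^{s+1}\tau_*^\nu$, where $c>0$ does not depend on $H$.

We next bound $S$ from above. Let

$$W(\tau)=\sum_{j\le k,\ t_j\le\tau}\frac{w_j}{t_j}.$$

If $\tau<t_k$, then $W(\tau)=0$. If $\tau\ge t_k$, then $W(\tau)=\|x_k-\hat X(\chi_\tau)\|^2$. In that case $\mathcal N_\tau(h)\le k-1$, so the hypothesis of Theorem 4.1 holds by (3.5). Thus (4.12) yields

$$W(\tau)\le2\|x_k-x_{true}\|^2+C\tau^\nu\qquad\text{for all }\tau\ge\tau_* .$$

Since $W$ is nondecreasing,

$$S=\int_0^\infty W(u\tau_*)\exp(-u)\,du\le2\|x_k-x_{true}\|^2+C'\tau_*^\nu,$$

where $C'$ does not depend on $H$. Choose $H$ with $cH^{s+1}\ge C'+2$. Then $\|x_k-x_{true}\|^2\ge\tau_*^\nu$.

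*Step 4: if $\rho_k\le R$, then part of the signal is missing.* Among the blocks on which $\lambda_i\le1/(2R)$ throughout, take the $d+1$ with the smallest indices $i$. These indices are $\asymp\max\{1,\tau_*^{-1/(2\alpha)}\}=o(k_0)$, so $\lambda_i>\tau_0$ on these blocks.

One of these blocks, say $I$, is not met by any zero of the polynomial $T$ in (3.4). On $I$, (4.9) gives $|T(\lambda_i)|\ge2^{-d}$, and the product in (3.4) is at least $1/2$. Hence

$$\|x_k-X(\chi_{\tau_0})\|\ge2^{-d-1}\Big(\sum_{i\in I}\frac{b_i^2}{\lambda_i}\Big)^{1/2}\ge2^{-d-1}\Big[\Big(\sum_{i\in I}\xi_i^2\Big)^{1/2}-\|X(\chi_{\tau_0})-x_{true}\|\Big].$$

Now $\sum_{i\in I}\xi_i^2\asymp\min\{1,\tau_*^\nu\}$. By (4.11), $\|X(\chi_{\tau_0})-x_{true}\|^2\lesssim\tau_0^\nu$, which is of smaller order. Thus $\|x_k-x_{true}\|^2\gtrsim\min\{1,\tau_*^\nu\}$.

Steps 3 and 4 cover every $k$, with constants independent of $k$. This proves (4.7). $\square$

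Under the assumptions of Theorem 4.2, we obtain the following classification.

| $s$ | Solver | Full regularization |
|---|---|---|
| $0$ | CGME | for no $\alpha$ |
| $1$ | LSQR | if and only if $\alpha>1/2$ |
| $2$ | MCGME | if and only if $\alpha>1/4$ |
| $s\ge3$ | Algorithm 1 | if and only if $\alpha>1/(2s)$ |

**Remark 4.1.** The condition $2\alpha s>1$ says that an operator with singular values $i^{-\alpha}$ lies in the Schatten class of order $2s$. For $\alpha>1/2$, both LSQR and MCGME have the full regularization, as expected in [15]. For $\alpha\le1/2$, MCGME is more accurate than LSQR by an unbounded factor whenever its best error tends to zero.

**Remark 4.2.** The Radon transform on the unit disk, with the usual weight on the data, has singular values proportional to $(l+1)^{-1/2}$ with multiplicity $l+1$ [18]. Hence $\alpha=1/4$. For discretizations that satisfy the assumptions of Theorem 4.2, the loss factor in (4.7) is $(n/k_0)^{\nu/(2\nu+4)}$ for LSQR and $(\log(n/k_0))^{\nu/(\nu+3)}$ for MCGME. The choice $s=3$ removes the loss.

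## 5. The regularization with proportional oversampling

The bound (4.1) contains a tail from $\lambda\gg\tau$, which we controlled by the Picard model. We now remove this tail when the number of discarded nodes is proportional to $k$. The additional polynomial degree is used to flatten a given polynomial near zero, in the manner of maximally flat filters [9].

**Lemma 5.1.** *Let $q$ have degree at most $k$, with $q(0)=1$ and all zeros in $[1,\infty)$. Let $\ell\ge0$ be an integer, and let $\kappa\ge1$ satisfy $k+\ell\le\kappa(\ell+1)$. Put $\delta=4^{-\kappa}/8$. Then there is a real polynomial multiple $p$ of $q$, of degree at most $k+2\ell$, such that*

$$|p|\le1\ \text{ on }[0,4/3],\qquad |1-p(\zeta)|\le\Big(\frac{|\zeta|}{2\delta}\Big)^{\ell+1}\le\frac12\ \text{ for }\zeta\in\mathbb C,\ |\zeta|\le\delta. \tag{5.1}$$

*Proof.* Put $\hat q=q\cdot(1-3\lambda/4)^\ell$, and write $1/\hat q=\sum_ja_j\lambda^j$. Comparison with $(1-\lambda)^{-k-\ell}$ gives $0\le a_j\le2^{k+\ell+j}$. Let $T=\sum_{j\le\ell}a_j\lambda^j$ and $p=\hat qT$. Clearly $0\le p\le1$ on $[0,1)$.

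For $1\le\lambda\le4/3$ we have $T(\lambda)\le2^\ell T(\lambda/2)\le2^\ell/\hat q(\lambda/2)$. The ratio $|1-u|/(1-u/2)$ is at most $1$ on $[0,4/3]$, and at most $2/5$ on $[3/4,1]$. Applying this to the factors of $\hat q$ gives $|p(\lambda)|\le(4/5)^\ell\le1$.

For $|\zeta|\le\delta$,

$$|1-p(\zeta)|=|\hat q(\zeta)|\,\Big|\sum_{j>\ell}a_j\zeta^j\Big|\le2\cdot4^{k+\ell}(2|\zeta|)^{\ell+1}\le(4^{\kappa+1}|\zeta|)^{\ell+1}.$$

Since $4^{\kappa+1}=1/(2\delta)$, this is the second part of (5.1). $\square$

**Theorem 5.2.** *Let $h$ be a stage of parity $\epsilon$. Let $d\ge0$ be an integer, and let $s=2d+\epsilon$, $\kappa\ge1$ and $\tau>0$. Suppose that the stage is complete, or that there are integers $k,\ell\ge0$ with*

$$\mathcal N_\tau(h+2)\le k,\qquad k+d+2\ell\le N,\qquad k+\ell\le\kappa(\ell+1).$$

*Then*

$$\|\hat X(\chi_\tau)-X(\chi_\tau)\|^2\le\frac C\tau\int_{\lambda\le C\tau}\Big(\frac\lambda\tau\Big)^sd\mu, \tag{5.2}$$

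*where $C$ depends only on $s$ and $\kappa$.*

*Proof.* We may again assume that the stage is incomplete and that $\tau=1$. For $\Lambda\ge1$, let $q_\Lambda=\prod(1-\lambda/t)$, where $t$ runs over the nodes greater than $\Lambda$ of the $(N+1)$-point rule. Let $p_\Lambda$ be the multiple of $q_\Lambda$ given by Lemma 5.1 in the variable $\lambda/\Lambda$.

The polynomial $\lambda^dp_\Lambda$ has degree at most $N$. By (3.1), Lemma 3.2 and (5.1),

$$\sum_jw_jt_j^sp_\Lambda(t_j)^2\le\int\lambda^sp_\Lambda^2\,d\mu\le4\int_{\lambda\le4\Lambda/3}\lambda^sd\mu. \tag{5.3}$$

Let $T$ be the Taylor polynomial of degree $d$ of $1/p_1$ at zero. Since $|1/p_1|\le2$ on the disk $|\zeta|\le\delta$, the $j$th coefficient of $T$ has modulus at most $2\delta^{-j}$.

Put $f=1-p_1T$. This polynomial has degree at most $N$ and a zero of order at least $d+1$ at the origin. It is bounded by a constant on the disk and on $[0,1]$. The Schwarz lemma therefore gives $|f|\le C\lambda^{d+1}$ on $[0,1]$. For $\lambda>1$ we have $|1-f|\le C\lambda^d|p_1|$.

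By (5.1), $p_{1/\delta}\ge1/2$ on $[0,1]$. Consequently,

$$\frac{(f-\chi_1)^2}\lambda\le C\lambda^s\big(p_1^2+p_{1/\delta}^2\big)\qquad\text{for all }\lambda>0 .$$

By (3.2) and (5.3), both $\|X(f-\chi_1)\|^2$ and $\|\hat X(f-\chi_1)\|^2$ are bounded by the right-hand side of (5.2). Finally, $X(f)=\hat X(f)$ by (3.3). $\square$

The components of $b$ with $\lambda_i>C\tau$ do not appear in (5.2), however large or tightly clustered they are. This gives a bound for arbitrary true solutions.

**Theorem 5.3.** *Let $s\ge0$ be an integer and let $c>0$. Suppose that the schedule satisfies $s_k\ge\max\{s,ck\}$ for all $k\ge1$. There is a constant $C$, depending only on $s$ and $c$, with the following property. For all $A$, $x_{true}$ and $e$, and every $1\le j\le n$, there is an index $0\le k\le\#\{i:\sigma_i\ge\sigma_j/C\}$ such that*

$$\|x_k-x_{true}\|^2\le C\Big(\|x_j^{tsvd}-x_{true}\|^2+\frac1{\sigma_j^2}\sum_{i=j+1}^m\Big(\frac{\sigma_i}{\sigma_j}\Big)^{2s}e_i^2\Big). \tag{5.4}$$

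*Proof.* For $\tau>0$, take $k$ from Lemma 3.1. Let $s'\in\{s,s+1\}$ be congruent to $s_k$ modulo $2$, so that $s'\le s_k$. Write $s'=2d+\epsilon$, and put $\ell=\lfloor(s_k-s')/4\rfloor$.

At an incomplete stage, $N=k+d+(s_k-s')/2\ge k+d+2\ell$. Moreover,

$$ck\le s_k\le s'+4\ell+3\le(s+4)(\ell+1).$$

Theorem 5.2 therefore applies with the exponent $s'$ and with $\kappa=1+(s+4)/c$. On the domain of integration in (5.2), we may replace $s'$ by $s$ at the cost of a constant. Hence there is $C_1=C_1(s,c)\ge1$ with

$$\|x_k-X(\chi_\tau)\|^2\le\frac{C_1}\tau\sum_{\lambda_i\le C_1\tau}\Big(\frac{\lambda_i}\tau\Big)^sb_i^2 .$$

Choose $\tau=\lambda_j/(2C_1)$. Then only indices $i>j$ occur in the sum. Let $Y$ denote the second term in the parentheses in (5.4). From $b_i^2\le2\lambda_i\xi_i^2+2e_i^2$ we get

$$\|x_k-X(\chi_\tau)\|^2\le C\Big(\sum_{i>j}\xi_i^2+Y\Big).$$

By (1.2),

$$\|X(\chi_\tau)-x_{true}\|^2\le\|x_j^{tsvd}-x_{true}\|^2+\sum_{i>j,\ \lambda_i>\tau}\frac{e_i^2}{\lambda_i}\le\|x_j^{tsvd}-x_{true}\|^2+CY .$$

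These two estimates give (5.4). The bound on $k$ comes from Lemma 3.1. $\square$

**Corollary 5.4.** *Let the schedule be as in Theorem 5.3, and suppose that $\mathbb E\,ee^T=\eta^2I$. Then (1.5) holds with the constant $C(s,c)(1+D_s)$, where*

$$D_s=\max_{1\le j\le n}\frac{\sum_{i>j}(\sigma_i/\sigma_j)^{2s}}{\sum_{i\le j}(\sigma_j/\sigma_i)^2}.$$

*The quantity $D_s$ is bounded independently of $m$ and $n$ in each of the following cases:*

*(i) (1.3) holds and $2\alpha s>1$;*

*(ii) $\sigma_i\asymp\rho^{-i}$ with $\rho>1$, and $s\ge1$.*

*Proof.* By (1.2),

$$\mathbb EY\le D_s\eta^2\sum_{i\le j}\lambda_i^{-1}\le D_s\,\mathbb E\|x_j^{tsvd}-x_{true}\|^2 .$$

Take expectations in (5.4) and minimize over $j$. In case (i), the numerator in $D_s$ is $\lesssim j$ and the denominator is $\gtrsim j$. In case (ii), the numerator is $\lesssim1$ and the denominator is at least $1$. $\square$

**Remark 5.1.** In both cases of Corollary 5.4, the index in Theorem 5.3 satisfies $k\lesssim j$. With $s_k=s+\lceil ck\rceil$, the mean square accuracy of $x_j^{tsvd}$ is therefore reached, up to a constant, within $O(j)$ matrix-vector products. This count contains no logarithm of the dimension, the noise level or a spectral gap.

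## 6. The partial regularization with sublinear oversampling

We now prove that linear growth of $s_k$ is necessary for (1.5).

**Theorem 6.1.** *Let $\alpha>0$, and let the schedule satisfy $\liminf s_k/k=0$. For every $G\ge1$, there are integers $K<n$ and a noise level $\eta>0$ with the following property. For $A=\operatorname{diag}(i^{-\alpha})\in\mathbb R^{n\times n}$, $x_{true}=v_1+\dots+v_K$ and Gaussian white noise,*

$$\min_{k\ge0}\|x_k-x_{true}\|^2>G\,\mathbb E\|x_K^{tsvd}-x_{true}\|^2$$

*with probability at least $1/2$.*

To recover this solution, the residual polynomial must have zeros near $\lambda_1,\dots,\lambda_K$. These zeros make it decay rapidly, so that the filter admits noise far below $\lambda_K$. The next lemma shows that a factor of low degree cannot undo this decay.

**Lemma 6.2.** *Let $\lambda_i=i^{-2\alpha}$. For every integer $M\ge3$ there is $c(M)\in(0,1/4]$ such that the following holds for all sufficiently large $K$. Let $r=qT$, where $\deg T\le2c(M)K$. Suppose that $q(0)=1$, that all zeros of $q$ are real and exceed $\lambda_{MK}$, and that at least $K/4$ of them are at most $(K/4)^{-2\alpha}$. Then $|1-r(\lambda_i)|\ge1/2$ for at least $MK/2$ indices $i\in(MK,4MK]$.*

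*Proof.* Suppose not. Then $|r(\lambda_{i_0})|\ge1/2$ for some $i_0\in(MK,2MK]$. Also, $|r(\lambda_i)|\le3/2$ for more than $MK/2$ indices in $(3MK,4MK]$.

Put $D=\lceil2c(M)K\rceil\le MK/2$. From the latter indices, select $D+1$ whose mutual distances are at least $\lfloor MK/(2D)\rfloor\ge MK/(4D)$. Let $y_0<\dots<y_D$ be the corresponding values $\lambda_i$. They satisfy

$$|y_a-y_{a'}|\ge c_\alpha|a-a'|\,\lambda_{MK}/D,$$

where $c_\alpha>0$ depends only on $\alpha$. These points and $\lambda_{i_0}$ all lie in $[0,\lambda_{MK}]$. Lagrange interpolation gives

$$|T(\lambda_{i_0})|\le\frac{(2D/c_\alpha)^D}{D!}\max_a|T(y_a)|\le C_\alpha^D\max_a|T(y_a)| .$$

On $[0,\lambda_{MK}]$ we have $q>0$ and $(\log q)'\le-(K/4)^{1+2\alpha}$. Since $\lambda_{i_0}-y_a\ge\lambda_{2MK}-\lambda_{3MK}$,

$$q(\lambda_{i_0})/q(y_a)\le\exp(-c'_\alpha M^{-2\alpha}K).$$

It follows that

$$\tfrac12\le\tfrac32\,C_\alpha^D\exp(-c'_\alpha M^{-2\alpha}K).$$

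This is false if $c(M)$ is small and $K$ is large. $\square$

*Proof of Theorem 6.1.* Put $V=\eta^2K^{2\alpha+1}$. By (1.2), $V\ge\mathbb E\|x_K^{tsvd}-x_{true}\|^2$.

Fix an integer $M_1\ge3$ with $M_1^{2\alpha+1}>6400G$ and $M_1^{2\alpha}>4/3$. Let $c_1=c(M_1)$. An integer $M_2\ge2M_1$, depending only on $\alpha$ and $G$, is specified in Step 3. Since the schedule is nondecreasing and $\liminf s_k/k=0$, there are arbitrarily large $K$ with

$$s_k\le\min\{c_1,c(M_2)\}K\qquad\text{for all }k\le M_2K. \tag{6.1}$$

We take such a $K$ sufficiently large, set $n=4M_2K$, and finally take $\eta$ sufficiently small.

Split $\{1,\dots,n\}$ into the sets $J_l=((l-1)K,lK]$. For a standard normal variable $g$, we have $\mathbb P(|g|\le1/20)<1/16$. Hence, for large $K$, with probability at least $1/2$,

$$\sum_{i\in J_l}e_i^2\le2\eta^2K,\qquad \#\{i\in J_l:|e_i|\le\eta/20\}\le K/16\qquad\text{for all }l. \tag{6.2}$$

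Almost surely all $b_i$ are nonzero. Then $N=\min\{k+\lfloor s_k/2\rfloor,n\}$ at stage $h_k$, and the nodes are those of the $N$-point Gauss rule, also at a complete stage.

Assume these events, and suppose that $\|x_k-x_{true}\|^2\le GV$ for some $k$. We derive a contradiction.

*Step 1: the zeros of the residual polynomial.* Let $r=1-f$, with $f$ from (3.4). For $i\le K$,

$$r(\lambda_i)(\sigma_i+e_i)=e_i-\sigma_iv_i^T(x_k-x_{true}).$$

Hence, for small $\eta$, $|r(\lambda_i)|\le C'\eta<1$, where $C'$ depends only on $\alpha$, $G$ and $K$. Since $r(0)=1$ and $\deg r\le n$, some zero $\zeta$ of $r$ satisfies $|1-\lambda_i/\zeta|\le(C'\eta)^{1/n}$.

For small $\eta$, these zeros are distinct for distinct $i$. Those belonging to $K/2<i\le K$ have modulus in the interval $[\lambda_{2K},(K/4)^{-2\alpha}]$. If $k\le M_2K$, then by (3.4) and (6.1) at least $K/4$ of them are retained nodes.

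We deduce the following for $M=M_1$ and for $M=M_2$:

$$\text{if }k\le M_2K,\text{ then more than }c(M)K\text{ retained nodes lie in }(0,\lambda_{MK}]. \tag{6.3}$$

Indeed, otherwise Lemma 6.2 applies, with $q$ formed from the retained nodes greater than $\lambda_{MK}$. By (6.2), at least $MK/2-3MK/16\ge MK/4$ indices $i>MK$ then have both $|f(\lambda_i)|\ge1/2$ and $|e_i|>\eta/20$. Since $\xi_i=0$ for these indices,

$$\|x_k-x_{true}\|^2\ge M^{2\alpha+1}V/6400>GV,$$

contrary to our supposition.

*Step 2: the location of the nodes.* Put $\Lambda=\lambda_{M_1K}$ and $\tau=\lambda_{M_2K}$.

If all retained nodes exceeded $\tau$, then (3.5) would give $k<M_2K$, and (6.3) would fail for $M=M_2$. Hence every node that is at least $\tau$ is retained.

If at most $c_1K$ nodes lay in $(0,\Lambda]$, then $N\le(M_1+c_1)K\le M_2K<n$. This would give $k\le M_2K$, and (6.3) would fail for $M=M_1$. Hence more than $c_1K$ nodes lie in $(0,\Lambda]$.

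*Step 3: the contradiction.* Let $q=\prod_{t_j>\Lambda}(1-\lambda/t_j)$, so that $\deg q\le M_1K$. Apply Lemma 5.1 in the variable $u=\lambda/\Lambda$, with $\ell=\lfloor c_1K/4\rfloor$ and $\kappa=1+4M_1/c_1$. By Step 2, we obtain a multiple $p$ of $q$ with $\deg p\le N-c_1K/2$.

Fix an integer $a$ with $4\alpha a>1$. In this step, $C$ denotes constants that depend only on $\alpha$ and $G$. In particular, they do not depend on $M_2$, $K$ or $\eta$.

Only indices $i>K$ have $\lambda_i\le4\Lambda/3$. By (6.2) and the convergence of $\sum_ll^{-4\alpha a}$,

$$\int_{u\le4/3}u^{2a+\epsilon}d\mu\le C\eta^2K .$$

For large $K$, (3.1) and Lemma 3.2 for the $N$-point rule therefore give

$$\sum_jw_j(t_j/\Lambda)^{2a+\epsilon}p(t_j)^2=\int u^{2a+\epsilon}p^2d\mu\le C\eta^2K. \tag{6.4}$$

For large $K$ we also have $\ell\ge a$, so (5.1) gives $|1-p|\le Cu^{a+1}$ for $0\le u\le1$. For $u>1$ we have $p^2/\lambda\le u^{2a+\epsilon}p^2/\Lambda$. Hence

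$$\|X(1-p)-X(\chi_\Lambda)\|^2\le C\eta^2K/\Lambda\le CV .$$

By (1.2) and (6.2), $\|X(\chi_\Lambda)-x_{true}\|^2\le CV$ as well. Our supposition and (3.3) now give $\|x_k-\hat X(1-p)\|^2\le CV$. Since all nodes $t_j\ge\tau$ are retained,

$$\sum_{t_j\ge\tau}\frac{w_jp(t_j)^2}{t_j}\le CV. \tag{6.5}$$

For an integer $L$ independent of $K$, consider

$$\varphi=p\cdot\big(1-(1-u)^L\big)^{a+2}.$$

For large $K$, (3.3) gives $X(\varphi)=\hat X(\varphi)$. The polynomial $\varphi$ vanishes at the nodes greater than $\Lambda$. On $[0,\Lambda]$ it satisfies $|\varphi|\le|p|\min\{1,(Lu)^{a+2}\}$. Using (6.5) for the nodes in $[\tau,\Lambda]$ and (6.4) for those below $\tau$, we find

$$\|X(\varphi)\|^2\le C_2V\big(1+L^{2a+4}(M_1/M_2)^{4\alpha}\big),\qquad C_2=C_2(\alpha,G). \tag{6.6}$$

We now fix the remaining parameters, in this order:

1. an integer $l_0$ with $(M_1/l_0)^{2\alpha}\le\delta$ and $4^{-a-3}l_0^{2\alpha}/500>2C_2$;
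2. an integer $L\ge((l_0+1)/M_1)^{2\alpha}$;
3. an integer $M_2\ge\max\{2M_1,l_0+1\}$ with $L^{2a+4}(M_1/M_2)^{4\alpha}\le1$.

All three depend only on $\alpha$ and $G$, so they can be fixed before $K$. With these choices, (6.6) gives $\|X(\varphi)\|^2\le2C_2V$.

On the other hand, $1/L\le\lambda_i/\Lambda\le\delta$ for $i\in J_{l_0+1}$. For these indices $p(\lambda_i)\ge1/2$, and so $\varphi(\lambda_i)\ge2^{-a-3}$. By (6.2), $\sum_{i\in J_{l_0+1}}e_i^2\ge\eta^2K/500$. Therefore

$$\|X(\varphi)\|^2\ge4^{-a-3}l_0^{2\alpha}V/500>2C_2V .$$

This contradiction proves the theorem. $\square$

**Corollary 6.3.** *Fix $\alpha>0$, $C_0\ge1$ and a schedule with $2\alpha s_1>1$, and assume Gaussian white noise. Inequality (1.5) holds with one constant for all matrices satisfying (1.3), all $x_{true}$ and all $\eta>0$ if and only if $\liminf s_k/k>0$.*

*Proof.* If $\liminf s_k/k>0$, then $s_k\ge\max\{s_1,ck\}$ for some $c>0$, because $s_1\ge1$. Corollary 5.4 then applies. If $\liminf s_k/k=0$, Theorem 6.1 shows that the constant in (1.5) is at least $G/2$ for every $G$. $\square$

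**Remark 6.1.** Theorem 6.1 applies to CGME, LSQR and MCGME for every $\alpha>0$. It is consistent with (4.6), because the solution $v_1+\dots+v_K$ does not satisfy (1.4). The example uses a very small noise level, and we have not estimated how small it must be.

## 7. Conclusions

CGME, LSQR and MCGME are the first three members of a family of truncated Lanczos solvers, indexed by the number of additional matrix-vector products. For power-law singular values and Gaussian white noise, we have determined how large this number must be for the full regularization.

In the Picard model and the asymptotic regime of Theorem 4.2, a fixed number $s$ suffices exactly when $2\alpha s>1$. The single truncation in MCGME thus enlarges the range of full regularization from $\alpha>1/2$, for LSQR, to $\alpha>1/4$. For arbitrary true solutions, a nondecreasing schedule with $2\alpha s_1>1$ matches the TSVD method uniformly exactly when it grows at least linearly.

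These results concern the best iterate in exact arithmetic. Lemma 3.1 converts a given truncation level into a computable iteration index, but we have not analyzed a data-driven choice of that level. The constants have not been optimized, and those of Section 5 grow rapidly as $c$ decreases. Their size in practice remains to be studied numerically.

## References

[1] Z. Allen-Zhu and Y. Li, *Faster principal component regression and stable matrix Chebyshev approximation*, in Proc. ICML, 2017.

[2] Å. Björck, *A bidiagonalization algorithm for solving large and sparse ill-posed systems of linear equations*, BIT, 28 (1988), pp. 659–670.

[3] T. Chen, A. Greenbaum, C. Musco, and C. Musco, *Error bounds for Lanczos-based matrix function approximation*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 787–811.

[4] J. Chung and S. Gazzola, *Computational methods for large-scale inverse problems: A survey on hybrid projection methods*, SIAM Rev., 66 (2024), pp. 205–284.

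[5] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, NJ, 2010.

[6] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[7] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Essex, 1995.

[8] M. Hanke, *On Lanczos based methods for the regularization of discrete ill-posed problems*, BIT, 41 (2001), pp. 1008–1018.

[9] O. Herrmann, *On the approximation problem in nonrecursive digital filter design*, IEEE Trans. Circuit Theory, 18 (1971), pp. 411–413.

[10] Y. Huang and Z. Jia, *Some results on the regularization of LSQR for large-scale discrete ill-posed problems*, Science China Math., 60 (2017), pp. 701–718.

[11] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001.

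[12] L. Hucker, M. Reiß, and T. Stark, *Comparing regularisation paths of (conjugate) gradient estimators in ridge regression*, arXiv:2503.05542.

[13] Z. Jia, *Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems*, arXiv:1805.10132.

[14] Z. Jia, *The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems*, arXiv:1811.03454.

[15] Z. Jia, *Regularization properties of the Krylov iterative solvers CGME and LSMR for linear discrete ill-posed problems with an application to truncated randomized SVDs*, arXiv:1812.04762.

[16] M. E. Kilmer and D. P. O'Leary, *Choosing regularization parameters in iterative methods for ill-posed problems*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1204–1221.

[17] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, in Proc. SODA, 2024.

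[18] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, Philadelphia, PA, 2001.

[19] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), pp. 7–16.

[20] D. P. O'Leary and J. A. Simmons, *A bidiagonalization-regularization procedure for large scale discretizations of ill-posed problems*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 474–489.

[21] S. Vatankhah, R. A. Renaut, and V. E. Ardestani, *3-D projected $L_1$ inversion of gravity data using truncated unbiased predictive risk estimator for regularization parameter estimation*, Geophys. J. Int., 210 (2017), pp. 1872–1887.

[22] Y. Yang, *Hybrid CGME and TCGME algorithms for large-scale general-form regularization*, arXiv:2301.04078.
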